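# The Cost of Low Regret for Inference After Pooled Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many digital intervention trials assign treatments with an online algorithm that pools the data of all users. Zhang, Janson and Murphy showed that if the algorithm is smooth and keeps exploring, standard estimators are asymptotically normal with an *adaptive sandwich variance*. We ask how small this variance can be when the algorithm must also learn. Consider two actions, $T$ decision times, a policy shared by all users, and bounded rewards that each depend on at most $k\ge1$ earlier actions. Among algorithms with worst-case regret $R$, the smallest worst-case adaptive sandwich variance of the average reward is
$$\exp\Big\{\Theta\Big(\frac{T^2}{R^2}\log\Big(1+\frac RT\min\{\sqrt k,\,R^{1/3}\}\Big)\Big)\Big\},$$
although the standard sandwich variance is at most one. With unrestricted carryover and regret of order $\sqrt T$, this is $\exp\{\Theta(T^{2/3})\}$. The same expression gives the number of users needed to estimate the target by any method, and the number needed for the deployed policies to be replicable. The upper bounds are attained by exponential weights with infrequent updates.

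## 1 Introduction

In a digital intervention trial, the same users are treated repeatedly, and a treatment can change how a user responds to later ones. The treatments are often chosen by an online algorithm that learns from all users at once. Chance fluctuations in early outcomes then change the policy, the policy changes later outcomes, and those outcomes change the policy again.

Zhang, Janson and Murphy (2022), henceforth ZJM, developed inference for such trials. They fix the horizon $T$ and let the number of users $n$ grow. If the policies are smooth, keep exploring and converge to deterministic *target policies*, then Z-estimators are asymptotically normal. The feedback appears as a correction to the sandwich variance. In their simulations, the correction matters more as the policy becomes steeper and the carryover stronger.

ZJM support their conditions by pointing to algorithms for non-stationary and adversarial environments, such as mirror descent. These algorithms are used because they have low regret. This raises a question about the design of a trial: *can a pooling algorithm have both low regret and a moderate adaptive sandwich variance?* An algorithm that ignores the data needs no correction, so the issue is how much correction learning makes unavoidable.

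### 1.1 Our Contribution

We answer this question for two actions and a shared policy, up to a universal constant in the exponent.

1. **The Minimax Adaptive Sandwich Variance.** We prove the formula in the abstract (Theorem 5.1). Dependence on a single earlier action already forces variance $\exp\{\Theta(T/R)\}$. With unrestricted carryover, the exponent is $T/R^{2/3}$ up to $R=T^{3/4}$, where it changes form.

2. **The Number of Users Needed.** No other estimator avoids this cost (Theorem 5.2). It also applies to arbitrary algorithms, including nonsmooth ones and ones tuned to $n$, if their policies are to be replicable (Theorem 5.3). With unrestricted carryover and polynomially many users, replicability forces linear regret.

3. **A Sensitivity Theorem for No-Regret Rules.** The lower bounds come from Proposition 5.4. For every continuous low-regret rule, an exponentially small change in the mix of two user types can change the average reward by $1/2$. This holds even if the rule is told the mix and all past counterfactual rewards.

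## 2 Preliminaries

We use the model of ZJM with two actions, coded $\pm1$, and no state variable. User $i$ has potential rewards
$$D^{(i)}=\{Y^{(i)}_t(a_{1:t}):\ t\in[1:T],\ a_{1:t}\in\{-1,1\}^t\},$$
all in $[-1,1]$. The $D^{(i)}$ are i.i.d. from a population $\mathcal P$.

**Definition 2.1 (Order of Carryover).** The class $\mathbf P_k$ consists of the populations for which there are sets $N_t\subseteq[1:t-1]$, with $|N_t|\le k$, such that $Y_t(a_{1:t})$ depends only on $a_t$ and $(a_s)_{s\in N_t}$. The sets are common to all users and unknown to the algorithm. The class $\mathbf P_T$ is unrestricted.

At time $t$, a *pooling algorithm* computes $\hat q_t\in[-1,1]$ from the earlier actions and rewards of all users, possibly using a random seed. It then draws the actions $A_t^{(i)}$ independently with mean $\hat q_t$ and observes $Y_t^{(i)}=Y_t^{(i)}(A^{(i)}_{1:t})$. If $\hat q$ converges in probability to a constant $q^*=q^*(\mathcal P)$, we call $q^*$ the *target policies*.

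For fixed $q\in[-1,1]^T$, we write $\mathbb E_q$ for expectation over one user with $D\sim\mathcal P$ and independent actions of means $q_t$. We write $H$ for that user's observed trajectory.

**Definition 2.2 (Two-Type Models).** A two-type model is a list of functions $y_t(u,a_{1:t})\in[-1,1]$, where $u=\pm1$, each involving at most $k$ earlier actions. For $\mu\in(-1,1)$ it defines a population $\mathcal P_\mu\in\mathbf P_k$: draw $U=\pm1$ with mean $\mu$, and set $Y_t(a_{1:t})=y_t(U,a_{1:t})$.

## 3 Problem Statement

### 3.1 Inference Objective

Let $\bar Y=T^{-1}\sum_tY_t$. The estimand and estimator are
$$\theta^*=\mathbb E_{q^*}\bar Y,\qquad \hat\theta=\frac1n\sum_{i=1}^n\bar Y^{(i)}.$$
The standard sandwich variance is $\operatorname{Var}_{q^*}(\bar Y)\le1$.

### 3.2 Learning Objective

Half the excursion effect at time $t$ is
$$g_t(q)=\tfrac12\mathbb E_q\big[Y_t(A_{1:t-1},1)-Y_t(A_{1:t-1},-1)\big].$$
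We use the usual regret against the best fixed action,
$$\operatorname{Reg}(q)=\max_{a=\pm1}\sum_t\mathbb E_q\big[Y_t(A_{1:t-1},a)-Y_t(A_{1:t})\big]=\Big|\sum_tg_t(q)\Big|-\sum_tq_tg_t(q).\tag{3.1}$$
An algorithm has *target regret at most $R$* if $\operatorname{Reg}(q^*)\le R$ for every $\mathcal P\in\mathbf P_k$.

### 3.3 Assumptions on the Algorithm

Our three theorems concern three classes of algorithms. The first is the class for which the adaptive sandwich variance is defined.

In this class $\hat q_1$ is fixed and $\hat q_t=q_t(\hat\beta_{t-1})$. Here $\hat\beta_t$ is a Z-estimator whose estimating function $\phi_t(H;\beta_t)$ uses the trajectory up to time $t$. Stack the parameters as $\beta$ and the estimating functions as $\phi$, and put
$$\Phi(\beta)=\mathbb E_{q(\beta)}\phi(H;\beta),\qquad M(\beta)=\mathbb E_{q(\beta)}\bar Y.$$

**Condition 3.1 (Regular Algorithm).** The maps $q_t(\cdot)$ and $\phi_t(H;\cdot)$ are continuous. For every $\mathcal P\in\mathbf P_k$:

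1. Solving $\Phi(\beta)=0$ one time block after another gives a unique root $\beta_t^*$ at each step. The target policies are $q^*=q(\beta^*)$.
2. The maps $\Phi$ and $M$ are differentiable at $\beta^*$, with derivatives $\dot\Phi$ and $\dot M$, and $\dot\Phi$ is invertible.

For our estimator, ZJM's adaptive sandwich variance is
$$V(\mathcal P)=\mathbb E_{q^*}[\iota^2],\qquad \iota=\bar Y-\theta^*-\dot M\dot\Phi^{-1}\phi(H;\beta^*).\tag{3.2}$$
Under their conditions, $\sqrt n(\hat\theta-\theta^*)$ converges to $N(0,V)$. Our proofs use only the formula (3.2).

**Condition 3.2 (Continuous Target Policies).** The algorithm has target policies, and they are continuous in $\mu$ in every two-type model.

**Remark 3.3 (Continuity Is Necessary).** Suppose $s$ is the first time at which $q_s^*$ is discontinuous in some two-type model. Replace $y_s$ by $a_s$ and all later rewards by zero. Then $\theta^*$ is discontinuous in $\mu$. For each $n$, the law of the data is continuous in $\mu$ in total variation, so no estimator of $\theta^*$ is uniformly consistent.

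The third class involves no limit in $n$.

**Definition 3.4 (Replicability).** An algorithm for $n$ users is *replicable with regret $R$* if, for all $\mathcal P\in\mathbf P_k$ and all sets $N$ of at most $k$ times,
$$\mathbb E\operatorname{Reg}(\hat q)\le R,\qquad \sum_{t\in N}\operatorname{Var}(\arcsin\hat q_t)\le (R/T)^2.$$

The arcsine is the variance-stabilizing scale for a binary action. By Lemma A.1, the second requirement keeps the standard deviation of each $g_t(\hat q)$ across replications at or below the regret per decision.

## 4 Related Work

The closest work is ZJM and its sequel, Zhang, Closser, Trella and Murphy (2024). The sequel shows that Thompson sampling and $\epsilon$-greedy can fail to have target policies, and that replicable algorithms restore consistency. Guo and Xu (2026) find related failures for misspecified contextual bandits. These papers distinguish algorithms whose policies converge from those whose policies do not. We bound how many users the convergent ones need.

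Trade-offs between regret and variability are known for stochastic bandits without carryover. Chen and Lu (2026) show that, for algorithms with sublinear regret, worst-case regret times the worst-case standard deviation of the allocation is $\Omega(T^{3/2})$. See also Wang, Ye and Zhong (2026). We share Chen and Lu's principle that low regret forces steep dependence on the environment, and that steepness implies variability. Their trade-off is polynomial. The new step here is to show that carryover makes the steepness compound, whatever the algorithm does.

A different notion of replicability lets two runs share a random seed (Impagliazzo et al., 2022). Its costs in online learning, bandits and adaptive composition are also polynomial (Ahmadi, Bhandari and Blum, 2024; Deb and Banerjee, 2026; Banihashem et al., 2026). Chaotic behavior is known for particular no-regret dynamics in games (Cheung and Piliouras, 2019; Andrade, Frongillo and Piliouras, 2021). We know of no earlier result that derives the optimal exponential rate of sensitivity from a regret bound alone.

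Our algorithm is standard: it is exponential weights with inverse probability weighting (Auer et al., 2002), run in batches. Batching was used against adversaries with memory by Arora, Dekel and Tewari (2012), and for replicability by Ahmadi et al. (2024).

## 5 Main Results

Throughout, $c$ and $C$ denote positive universal constants, and
$$\varepsilon=\frac RT,\qquad \kappa=\min\{\sqrt k,R^{1/3}\},\qquad \Gamma=\varepsilon^{-2}\log(1+\varepsilon\kappa).$$
Both the variance and the required number of users are $e^{\Theta(\Gamma)}$. The main regimes are as follows.

| Carryover and regret | Order of $\Gamma$ |
|---|---|
| $1\le k\le\min\{R^{2/3},T^2/R^2\}$ | $\sqrt k\,T/R$ |
| $k=T$ and $R\le T^{3/4}$ | $T/R^{2/3}$ |
| $k=T$ and $R\ge T^{3/4}$ | $(T/R)^2\log(2R^4/T^3)$ |

### 5.1 Ideas Behind the Proof

This subsection is heuristic. The proofs are in the appendices.

A shift of $\delta$ in the policy at $k$ times can shift an excursion effect by about $\sqrt k\,\delta$. An algorithm with regret $R$ should change its policy substantially once the accumulated effect changes by $R$. Errors can therefore double every $R/\sqrt k$ steps. Memory longer than the doubling time adds little, because older errors are geometrically smaller. This caps $\sqrt k$ at $R^{1/3}$. Finally, regret $R$ requires only about $\varepsilon^{-2}$ updates, and each multiplies the error by about $1+\varepsilon\kappa$. This gives $\Gamma$.

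A general algorithm need not behave this way. It may ignore small differences, or build up negative regret and then stop responding.

To cover all algorithms, we construct the model one time at a time while shrinking an interval of values of $\mu$. The construction resembles the bivalence argument of Fischer, Lynch and Paterson (1985). If the policy varies enough across the interval, we shrink the interval and feed that variation back through the carryover. If it does not, we move to a subinterval on which the algorithm has used up part of its regret allowance. A potential function shows that the second alternative can occupy only a small part of the trial.

### 5.2 Formal Statement of Results

#### 5.2.1 The Batched Algorithm

Let $B=\lfloor R^2/(4T)\rfloor$, $\eta=2/R$ and $\gamma=\varepsilon/4$. Split time into batches $j=0,\dots,J-1$ of length $B$, the last possibly shorter. Start from $\hat z_0=0$. In batch $j$ use $\hat q_t=(1-\gamma)\tanh\hat z_j$, and then update
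$$\hat z_{j+1}=\hat z_j+\eta\sum_{t\in\text{batch }j}\hat g_t,\qquad \hat g_t=\frac1n\sum_{i=1}^n\frac{A_t^{(i)}Y_t^{(i)}}{1+A_t^{(i)}\hat q_t}.\tag{5.1}$$
The algorithm is smooth, gives each action probability at least $\gamma/2$, and does not use $k$.

#### 5.2.2 Theorem Statements

In the three theorems, $1\le k\le T$ and $2\sqrt T\le R\le c_0T$, where $c_0>0$ is universal.

**Theorem 5.1 (Minimax Adaptive Sandwich Variance).** With the infimum taken over regular algorithms of target regret at most $R$,
$$e^{c\Gamma}\le\inf\ \sup_{\mathcal P\in\mathbf P_k}V(\mathcal P)\le e^{C\Gamma}.$$
The batched algorithm satisfies the upper bound.

**Theorem 5.2 (Users Needed for Estimation).**

1. Suppose an algorithm satisfies Condition 3.2 and has target regret at most $R$. If $n\le e^{c\Gamma}$, then every estimator $\tilde\theta$ satisfies
$$\sup_{\mathcal P\in\mathbf P_k}\mathbb P\big(|\tilde\theta-\theta^*|\ge1/4\big)\ge 0.45.$$
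This holds even if $\tilde\theta$ sees all potential rewards of all $n$ users.
2. Under the batched algorithm, $\mathbb E(\hat\theta-\theta^*)^2\le e^{C\Gamma}/n$ for all $n$ and all $\mathcal P\in\mathbf P_k$.

**Theorem 5.3 (Users Needed for Replicability).** If $n\le e^{c\Gamma}$, no pooling algorithm is replicable with regret $R$. If $n\ge e^{C\Gamma}$, the batched algorithm is.

For example, take $k=T$ and $n=T^d$, with $d$ a sufficiently large constant. As $T\to\infty$, the best regret of a replicable algorithm has order $T/\sqrt d$.

The lower bounds follow from one deterministic statement. A *rule* assigns policies $q(\mu)\in[-1,1]^T$ to every two-type model and every $\mu$, subject to two requirements: $q_t$ depends only on $\mu$ and the functions $y_1,\dots,y_{t-1}$, and it is continuous in $\mu$. Write $\theta(\mu)=\mathbb E_{q(\mu)}\bar Y$ under $\mathcal P_\mu$.

**Proposition 5.4 (Sensitivity of No-Regret Rules).** Let $1\le k\le T$ and $1\le R\le2^{-31}T$. Suppose a rule has regret at most $R$ for all two-type models and all $\mu$. Then there are a model, points $\mu_+,\mu_-\in[-0.1,0.1]$ and a time $s$ such that
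$$|\mu_+-\mu_-|\le\tfrac15e^{-c\Gamma},\qquad q_s(\mu_+)-q_s(\mu_-)\ge\tfrac32,\qquad\theta(\mu_+)-\theta(\mu_-)\ge\tfrac12.$$

### 5.3 Cases in which the Variance Is Not Exponential

Learning, carryover and pooling are each needed for the exponential cost.

- Without learning, a fixed policy has $V\le1$.
- Without carryover, that is, on $\mathbf P_0$, the batched algorithm has $V\le25(T/R)^3$ (Appendix C.3).
- Without pooling, a separate copy of Exp3 for each user has regret $O(\sqrt T)$ and produces independent trajectories.

## 6 An Example with Habit Formation

The model in Proposition 5.4 is tailored to the rule. For exponential weights updated at every decision time, a simple time-homogeneous model suffices. Let $m=\lceil(10R)^{2/3}\rceil$ and
$$y_t(u,a_{1:t})=\frac{1+a_t}{4}\Big\{u+\sin\Big(m^{-1/2}\sum_{s=\max(1,t-m)}^{t-1}a_s\Big)\Big\}.\tag{6.1}$$
Near a balanced history, treatment works better the more often it was recently given.

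**Proposition 6.1 (Frequent Updating).** Let $2\sqrt T\le R\le T$, and run (5.1) with $B=1$. Its target regret is at most $R$. In model (6.1) at $\mu=0$, its target policies assign each action probability $1/2$, and
$$V\ge4^{\lfloor T/(4m)\rfloor-3}.$$

For $R=\varepsilon T$ with $\varepsilon$ small and fixed, updating at every time thus gives variance $\exp\{\Omega(T^{1/3})\}$. The batched algorithm meets the same regret bound with variance at most $T^{C/\varepsilon^2}$ in every population.

## 7 Discussion

Smoothness and exploration yield a normal limit at every fixed horizon. Our results show that, for an algorithm that learns, the number of users needed for that limit to be informative can grow exponentially with the horizon. They also show that the update schedule matters for inference: at the same regret, batching can turn a superpolynomial variance into a polynomial one.

The results have several limitations. They are worst-case statements about rates, and the constants in the general lower bound are too small to say anything at the horizons of current trials. We do not determine the minimax variance over stationary populations.

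The upper bounds are proved for two actions without states. The lower bounds apply to any contextual algorithm whose regret guarantee includes populations with a constant state. They do not cover policies that use each user's own history, or replications that share a random seed.

### Overview of Appendices

- **Appendix A** proves two lemmas about independent actions.
- **Appendix B** proves Proposition 5.4 and the lower bounds.
- **Appendix C** proves the upper bounds and Proposition 6.1.

## Appendix A: Lemmas on Independent Actions

**Lemma A.1 (Means Are Lipschitz in the Policy).** Let $|F(D,A_{1:T})|\le1$, and suppose $F$ involves only the actions at times in $N$. Then $\mathbb E_qF$ is 1-Lipschitz in $(\arcsin q_s)_{s\in N}$ for the Euclidean norm. If $q_s=(1-\gamma)\tanh z_s$, it is also 1-Lipschitz in $(z_s)_{s\in N}$.

*Proof.* Write $q_s=\sin\omega_s$. In the interior, the derivative in $\omega_s$ is $\mathbb E_q[F\sigma_s]$, where $\sigma_s=A_s\cos\omega_s/(1+A_sq_s)$. The $\sigma_s$ are orthonormal, so Bessel's inequality bounds the norm of the gradient by one. The boundary follows by continuity. For the second claim, $|d\omega_s/dz_s|\le\operatorname{sech}z_s\le1$. ∎

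The next lemma is a case of the tensorization bound of Kontorovich (2025), up to the constant. We give a short proof.

**Lemma A.2 (Separating Two Policies).** Let $q,q'\in[-1,1]^d$ and $\delta=\|q-q'\|_2\in(0,1]$. There is $f:\{-1,1\}^d\to[-\frac12,\frac12]$ with $\mathbb E_qf-\mathbb E_{q'}f\ge\delta/10$.

*Proof.* Put $w=(q-q')/\delta$ and
$$\chi(p)=\mathbb E_pe^{iw\cdot A}=\prod_s(\cos w_s+ip_s\sin w_s).$$
Then $|\chi(p)|\ge\prod_s(1-w_s^2/2)\ge1/2$, and $\chi(p)$ has argument $\sum_s\arctan(p_s\tan w_s)$.

The derivative of this argument in $p_s$ has the sign of $w_s$. Its modulus lies between $|\sin w_s\cos w_s|\ge0.45|w_s|$ and $|\tan w_s|\le1.6|w_s|$. The arguments at $q$ and $q'$ therefore differ by some $\vartheta\in[0.45\delta,1.6\delta]$. Hence
$$|\chi(q)-\chi(q')|\ge2\sqrt{|\chi(q)\chi(q')|}\,\sin(\vartheta/2)\ge\sin(0.225\delta)\ge\delta/5.$$
Take $f(a)=\frac12\cos\big(w\cdot a-\arg\{\chi(q)-\chi(q')\}\big)$. ∎

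## Appendix B: Lower Bounds

### B.1 Sensitivity of No-Regret Rules (Proposition 5.4)

**Parameters.** Set
$$m=\big\lceil2^{25}R\max(\varepsilon,1/\kappa)\big\rceil,\quad \ell=\min(k,m),\quad\Lambda=\lceil1+\varepsilon\kappa\rceil,\quad K=\Big\lfloor\frac T{24m}\Big\rfloor,\quad\alpha=\frac{2^9R}{\sqrt{mT}}.$$
Since $1\le\kappa^2\le R/\kappa$ and $\varepsilon\le2^{-31}$,
$$\kappa^2\le\ell\le m\le2^{26}R\max(\varepsilon,1/\kappa)\le T/32.$$
In particular $K\ge1$. Also $m\ge2^{25}R^2/T$ and $\Lambda\le3\max(1,\varepsilon\kappa)$, and the latter gives $m\sqrt\ell\ge2^{25}R\Lambda/3$. It follows that
$$2^9\varepsilon\le\alpha\le\frac1{10},\qquad\frac{10\Lambda\alpha^2T}{\sqrt\ell}\le R,\qquad K\log\Lambda\ge c\Gamma.\tag{B.1}$$
For the last inequality, use $K\ge T/(48m)\ge2^{-32}\varepsilon^{-2}\min(1,\varepsilon\kappa)$ and $\Lambda\ge\max(2,1+\varepsilon\kappa)$.

**The potential.** We choose $y_1,y_2,\dots$ in order. The function $q_t(\cdot)$ is determined before $y_t$ is chosen. The result is one fixed model, the same for all $\mu$.

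The construction has three phases. In the first two, $y_t=a_tG_t(u,a_{1:t-1})$. Then $g_t(\mu)$ is the mean of $G_t$ under $\mathcal P_\mu$ and $q(\mu)$, and the mean reward is $q_t(\mu)g_t(\mu)$. Define
$$x_t=\sum_{s\le t}g_s,\qquad r_t=\sum_{s\le t}q_sg_s.$$
Any partial model can be completed with zero rewards. So (3.1) gives
$$|x_t(\mu)|-r_t(\mu)\le R\qquad\text{for all }t,\mu.\tag{B.2}$$

We maintain a compact interval $I$, which only shrinks, and a number $b$, initially zero. The potential is
$$W(\mu)=b\,x_t(\mu)-r_t(\mu)-8Rb^2.$$
It starts at zero. By (B.2),
$$W\le R-8Rb^2\qquad\text{whenever }|b|\le1.\tag{B.3}$$

A *probe on $I$* is a function $f$ of the type and at most $k$ past actions, with $|f|\le1/2$, whose mean $h(\mu)$ maps $I$ onto an interval of length exactly $\alpha$. Initially $I=[-\alpha,\alpha]$ and $f=u/2$.

Each such $h$ is continuous. By the intermediate value theorem, any compact subinterval of $h(I)$ is the image of a compact subinterval of $I$.

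**A single decision time in the first phase.** Times are grouped into *windows*. When a window opens, fix any point $\nu\in I$. The window closes once it contains $\ell$ times or $I$ is replaced.

Suppose the current window opened at time $s$ and the time is now $t$. A current function $f$ and a sign $\sigma=\pm1$ will be specified below. The mean $h$ of $f$ always has range of length at most $\alpha$ on $I$. There are two cases.

*Response.* Suppose $\|q_{s:t}(\mu)-q_{s:t}(\nu)\|_2\ge10\Lambda\alpha$ for some $\mu\in I$. Set $G_t=0$.

Cut the segment between $\mu$ and $\nu$ into $\Lambda$ equal parts. At the endpoints of one part, the vectors $q_{s:t}$ are at least $10\alpha$ apart. Shrink that part until the distance is exactly $10\alpha\le1$. Lemma A.2 gives a function of $a_{s:t}$ whose means at the two endpoints differ by at least $\alpha$. Shrink once more to make this function a probe.

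Replace $I$ by the resulting interval and store the probe, discarding any previously stored one. The length of $I$ has fallen by a factor of at least $\Lambda$.

*Quiet step.* Otherwise set $G_t=\sigma(f-v)$, where $v$ is an endpoint of $h(I)$. One endpoint makes $g_t\ge0$ on $I$, and the other makes $g_t\le0$ on $I$. Choose $v$ so that $(b-q_t(\nu))g_t(\mu)\ge0$ on $I$.

We have $|G_t|\le1$, and $|g_t|\le\alpha$ on $I$. The potential at $\mu\in I$ changes by
$$(b-q_t(\mu))g_t(\mu)\ge-\alpha|q_t(\mu)-q_t(\nu)|.$$
The quiet steps of a window form an initial segment of it. By Cauchy–Schwarz, they lower $W$ on $I$ by at most
$$10\Lambda\alpha^2\sqrt\ell\quad\text{in total.}\tag{B.4}$$

**Stages.** The first phase is a sequence of stages. A stage starts with a probe $f$ on $I$, and with $x_t$ constant on $I$. It uses this $f$ throughout, and has a forward part and a backward part.

The *forward part* uses $\sigma=1$ and ends at the first response. It runs through levels $j=0,1,\dots$. Level $j$ consists of $m16^j$ quiet steps, during which $h(I)$ has length $\alpha4^{-j}$.

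Suppose level $j$ is completed. Let $\tau\ge m16^j$ be the number of steps so far in the stage. On $I$ we have $x_t=\text{constant}+\tau h$. So $x_t(I)$ has length at least $4d$, where $d=\alpha m4^{j-1}$.

- If $16Rb$ is at most the midpoint of $x_t(I)$, shrink $I$ so that $h$ ranges over exactly the top quarter of its range. Then increase $b$ by $d/(16R)$.
- Otherwise use the bottom quarter, and decrease $b$ by $d/(16R)$.

In the first case, $x_t-16Rb\ge d$ on the new interval before $b$ is moved. Since $\partial W/\partial b=x_t-16Rb$, the potential is nondecreasing while $b$ moves. The second case is symmetric. In both, $W$ rises on the new interval by at least
$$\frac{d^2}{32R}=512\,\varepsilon\cdot m16^j.\tag{B.5}$$

The *backward part* uses $\sigma=-1$. It lasts until it has as many quiet steps as the forward part had. Responses during it shrink $I$ and replace the stored probe as usual.

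At its end, the contributions of $h$ to $x_t$ cancel, so $x_t$ is again constant on $I$. The interval has not changed since the last response. The stored probe is therefore a probe on $I$, and the next stage starts with it.

The first phase stops at the $K$th response or at time $\lfloor T/4\rfloor$, whichever comes first.

**Bounding the potential.** A window closes by reaching length $\ell$, at a completed level, at a response, or at the end of the phase. The number of windows is thus at most
$$\frac T{4\ell}+\frac T{4m}+K+1\le\frac T\ell.$$
Let $\Sigma$ be the total length of all levels completed so far. By (B.1), (B.4) and (B.5), throughout the phase
$$W\ge512\,\varepsilon\Sigma-R\qquad\text{on the current }I.\tag{B.6}$$

The bound $W\ge-R$ also holds while $b$ is being moved. By (B.3), any value with $1/2<|b|\le1$ would give $W<-R$. Hence $|b|\le1/2$ at all times. Combining (B.3) and (B.6) now gives
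$$\Sigma\le T/256.$$

**There are $K$ responses.** A forward part that completes exactly $j$ levels has at most
$$\sum_{i\le j}m16^i=m+16\sum_{i<j}m16^i$$
quiet steps, and so does the backward part of that stage.

Suppose fewer than $K$ responses occur. Every finished stage contains a response, so at most $K$ stages begin. The phase then lasts at most
$$(K-1)+2mK+32\Sigma\le 3mK-1+T/8\le T/4-1$$
steps. This contradicts the stopping rule.

The $K$th response therefore occurs at some time $t_1\le T/4$. At that time $|I|\le2\alpha\Lambda^{-K}\le\frac15e^{-c\Gamma}$. From $W\ge-R$ and $|b|\le1/2$ we get $r_{t_1}\le|x_{t_1}|/2+R$ on $I$. With (B.2), this yields
$$|x_{t_1}|\le4R,\qquad-R\le r_{t_1}\le3R\qquad\text{on }I.\tag{B.7}$$

**Second phase.** Let $f$ be the last stored probe. Let $\mu_+$ and $\mu_-$ maximize and minimize its mean on $I$, and let $v$ be the midpoint of its range. For the next $L=\lfloor T/4\rfloor$ times, set $G_t=f-v$. Then $g_t(\mu_\pm)=\pm\alpha/2$. By (B.2) and (B.7), summing over this phase,
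$$0\le\frac\alpha2\sum_t\big(1\mp q_t(\mu_\pm)\big)\le8R.\tag{B.8}$$
Adding the two inequalities and using (B.1),
$$\sum_t\big\{2-q_t(\mu_+)+q_t(\mu_-)\big\}\le\frac{32R}\alpha\le\frac T{16}\le\frac L2.$$
So some time $s$ in this phase has $q_s(\mu_+)-q_s(\mu_-)\ge3/2$. By (B.7) and (B.8), both cumulative rewards at the end of the phase lie in $[L\alpha/2-9R,\ L\alpha/2+3R]$.

**Third phase.** At least $T/2$ times remain. Set $y_t=a_s$ at each of them. Then
$$T\{\theta(\mu_+)-\theta(\mu_-)\}\ge\frac{3T}4-12R\ge\frac T2.$$
Every reward in the model is bounded by one and involves at most $k$ earlier actions. ∎

### B.2 An Information Inequality

**Lemma B.1 (Sensitivity Bounds the Variance).** For a regular algorithm and a two-type model, $q^*$ is continuous in $\mu$, $\theta^*$ is differentiable in $\mu$, and
$$V(\mathcal P_\mu)\ge(1-\mu^2)\,(d\theta^*/d\mu)^2.$$

*Proof.* Fix $\mu$ and let $S=U/(1+\mu U)$. Under $\mathcal P_\mu$, it has mean zero and variance $1/(1-\mu^2)$. Expectations are affine in $\mu$, so
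$$\Phi_{\mu+\Delta}(\beta)=\Phi_\mu(\beta)+\Delta\,\mathbb E_{q(\beta)}[\phi(H;\beta)S],$$
and likewise for $M$. All these expectations are finite sums and are continuous in $\beta$.

We use Halkin's (1974) fixed-point argument. With $\beta^*=\beta^*(\mu)$,
$$\beta-\dot\Phi^{-1}\Phi_{\mu+\Delta}(\beta)=\beta^*-\Delta\dot\Phi^{-1}\mathbb E_{q^*}[\phi S]+o(\|\beta-\beta^*\|+|\Delta|).$$
For small $\Delta$, the left side maps a ball about $\beta^*$, of radius a suitable fixed multiple of $|\Delta|$, into itself. Brouwer's theorem gives a fixed point. It is a root of $\Phi_{\mu+\Delta}$, so it equals $\beta^*(\mu+\Delta)$ by uniqueness.

The display then shows that $d\beta^*/d\mu=-\dot\Phi^{-1}\mathbb E_{q^*}[\phi S]$. In particular $q^*$ is continuous. The chain rule gives $d\theta^*/d\mu=\mathbb E_{q^*}[\iota S]$, and Cauchy–Schwarz finishes the proof. ∎

### B.3 Lower Bounds in Theorems 5.1–5.3

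We take $c_0=2^{-33}$.

**Theorem 5.1.** The target policy at time $t$ depends only on earlier rewards. By Lemma B.1, $q^*$ is a rule. Proposition 5.4 and the mean value theorem give a point with $|\mu|\le0.1$ and $|d\theta^*/d\mu|\ge\frac52e^{c\Gamma}$. Apply Lemma B.1 at that point. ∎

**Theorem 5.2(1).** The law of $\hat q_t$ depends only on earlier potential rewards, so $q^*$ is a rule. Apply Proposition 5.4.

The laws of the $n$ types under $\mu_+$ and $\mu_-$ are within total variation distance $n|\mu_+-\mu_-|/2\le0.1$. The same bound holds for the potential rewards and trial data, which are generated from the types by a common mechanism. The events $\{|\tilde\theta-\theta(\mu_\pm)|<1/4\}$ are disjoint. So the two error probabilities sum to at least $0.9$. ∎

**Theorem 5.3.** From (3.1),
$$|\operatorname{Reg}(q)-\operatorname{Reg}(q')|\le\sum_t\big\{2|g_t(q)-g_t(q')|+|q_t-q'_t|\big\}.\tag{B.9}$$
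Given a replicable algorithm, define $\bar q_t=\sin(\mathbb E\arcsin\hat q_t)$. The inner expectation is a polynomial in $\mu$ and depends only on earlier rewards, so $\bar q$ is a rule.

By Lemma A.1 and Definition 3.4, both $\mathbb E|g_t(\hat q)-g_t(\bar q)|$ and $\mathbb E|\hat q_t-\bar q_t|$ are at most $\varepsilon$. Hence $\operatorname{Reg}(\bar q)\le4R$.

Apply Proposition 5.4 with $4R$ in place of $R$, which lowers $\Gamma$ by a factor of at most 16. The means of $\arcsin\hat q_s$ under $\mu_+$ and $\mu_-$ differ by at least $3/2$. This variable ranges over an interval of length $\pi$, so
$$\frac{3}{2\pi}\le\frac{n|\mu_+-\mu_-|}2\le\frac{n\,e^{-c\Gamma}}{10}.$$
Thus $n>e^{c\Gamma}$. ∎

## Appendix C: Results for Exponential Weights

For the batched algorithm, $\eta B\le\varepsilon/2$ and $J\le9\varepsilon^{-2}$. For $1\le k\le T$ we also have
$$\Gamma\ge\frac1{2\varepsilon},\qquad\kappa\le\frac{e^\Gamma}\varepsilon,\qquad k\le\frac{\kappa^3}\varepsilon.$$
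So any fixed polynomial in $k$ and $1/\varepsilon$ is at most $e^{C\Gamma}$.

Let $z_j^*$ and $q^*$ follow (5.1) with $g_t(q^*)$ in place of $\hat g_t$. Write $j(s)$ for the batch containing time $s$.

### C.1 Regret

The function $\Psi(x)=\eta^{-1}\log\cosh(\eta x)$ satisfies $\Psi(x)\ge|x|-\eta^{-1}\log2$, $\Psi'(x)=\tanh(\eta x)$ and $\Psi''\le\eta$. Apply Taylor's theorem to the cumulative effect $\sum_{s\le t}g_s(q^*)$, one batch at a time. The squared batch increments sum to at most $BT$. Therefore
$$\operatorname{Reg}(q^*)\le\frac{\log2}\eta+\frac{\eta BT}2+\gamma T\le0.85R.\tag{C.1}$$
This also holds with $B=1$.

### C.2 Propagation of Errors

**Lemma C.1 (Error Recursion).** Suppose $e_0=0$, $e_j\ge0$, and for some $\Xi\ge0$,
$$e_{j+1}\le e_j+\frac\varepsilon2\Big\{\Xi+\max_{t\in\text{batch }j}\Big(\sum_{s\in N_t}e_{j(s)}^2\Big)^{1/2}\Big\}.\tag{C.2}$$
Then $\max_{j\le J}e_j\le\Xi\,e^{18\Gamma}$.

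*Proof.* Put $w=\varepsilon\kappa$ and $\rho=(1+w)^2$. We show by induction that $e_j\le\Xi\rho^j$.

The set $N_t$ has at most $k$ elements, and at most $B$ in each batch. So the square root in (C.2) is at most $\Xi\rho^jQ$, where
$$Q=\min\Big\{\sqrt k,\ \sqrt{B/(1-\rho^{-2})}\Big\}.$$
We claim that $\varepsilon Q\le w(1+w)$. If $\kappa=\sqrt k$, this is immediate. If $\kappa=R^{1/3}$, it follows from $\varepsilon^2B\le w^3/4$ and $1-\rho^{-2}\ge w/(1+w)$.

Since $\varepsilon\le w$,
$$e_{j+1}\le\Xi\rho^j\{1+w/2+w(1+w)/2\}\le\Xi\rho^{j+1}.$$
Finally, $\rho^J\le e^{18\Gamma}$. ∎

### C.3 Upper Bound in Theorem 5.1

Take $\hat\beta_t=(\hat g_1,\dots,\hat g_t)$. The $s$th coordinate of its estimating function is
$$\frac{A_sY_s}{1+A_sq_s(\beta_{t,1:s-1})}-\beta_{t,s}.$$
The stacked population system is smooth and triangular, with $-1$ on the diagonal of its Jacobian. Condition 3.1 therefore holds.

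Consider the subspace on which $\beta_{t,s}$ does not depend on $t$. There, coordinate $(t,s)$ of $\Phi$ equals $g_s(q(\beta))-\beta_{t,s}$. It follows that coordinate $(t,s)$ of $-\dot\Phi^{-1}\phi$ is the variable $u_s$ defined recursively by
$$u_s=\frac{A_sY_s}{1+A_sq_s^*}-g_s(q^*)+\sum_{r\in N_s}\lambda_{s,r}\,\zeta_{j(r)},\qquad\zeta_j=\eta\sum_{s\le jB}u_s.$$
Here $\lambda_{s,r}$ is the derivative of $g_s$ with respect to the value of $z$ used at time $r$. Lemma A.1 gives $\sum_r\lambda_{s,r}^2\le1$.

The first two terms of $u_s$ together have second moment at most $1/(1-q_s^{*2})\le1/\gamma$. Hence $e_j=\|\zeta_j\|_{L^2}$ satisfies (C.2) with $\Xi=\gamma^{-1/2}$.

Each $Y_t$ involves at most $k+1$ actions. Applying Lemma A.1 to each of them in (3.2) gives
$$\sqrt V\le1+\sqrt{k+1}\,\max_je_j\le e^{C\Gamma}.$$
Together with (C.1), this proves the upper bound.

If $k=0$, the recursion gives $e_j\le\eta T\gamma^{-1/2}=4\varepsilon^{-3/2}$ directly, so $V\le25\varepsilon^{-3}$. ∎

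### C.4 Upper Bounds in Theorems 5.2 and 5.3

We use common random numbers, as in Ng and Jordan (2000). Give each user independent variables $\xi_t$, uniform on $[-1,1]$. Under policies $q$, let the action be $1$ exactly when $\xi_t\le q_t$. This defines trajectories $H^{(i)}(q)$ for all $q$ at once. They are i.i.d. over users, and the observed trajectories are $H^{(i)}(\hat q)$.

For $F_{t,a}=Y_t\mathbf 1\{A_t=a\}$, let
$$Z_{t,a}=\sup_q\Big|\frac1n\sum_iF_{t,a}(H^{(i)}(q))-\mathbb E_qF_{t,a}\Big|,$$
where $q$ ranges over policies that are constant on batches.

For $0<\delta\le1$, partition $[-1,1]^J$ into at most $(9k/\delta^2)^J$ cubes of side at most $\delta^2/(4k)$. On a cube, $F_{t,a}(H(q))$ is constant unless one of at most $k+1$ variables $\xi_s$ falls in the corresponding side. That event has probability at most $\delta^2/4$. Each cube therefore gives a bracket of $L^2$ size at most $\delta$.

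For i.i.d. data and functions bounded by one, the expected supremum of the empirical process is at most $C\int_0^1\sqrt{1+\log N_{[\,]}(\delta)}\,d\delta$, where $N_{[\,]}$ is the $L^2$ bracketing number (van der Vaart, 1998, Corollary 19.35). The Efron–Stein inequality gives $\operatorname{Var}(\sqrt nZ_{t,a})\le2$. Hence
$$\|Z_{t,a}\|_{L^2}\le\omega_n:=C\sqrt{J\log(9k)/n}.$$

Since $1\pm\hat q_t\ge\gamma$,
$$|\hat g_t-g_t(\hat q)|\le(Z_{t,1}+Z_{t,-1})/\gamma.$$
Lemma A.1 gives
$$|g_t(\hat q)-g_t(q^*)|^2\le\sum_{s\in N_t}(\hat z_{j(s)}-z^*_{j(s)})^2.$$
So $e_j=\|\hat z_j-z_j^*\|_{L^2}$ satisfies (C.2) with $\Xi=2\omega_n/\gamma$. Lemma C.1 yields
$$\sqrt{k+1}\,\max_je_j\le e^{C\Gamma}/\sqrt n.\tag{C.3}$$
In particular, $q^*$ is the limit of $\hat q$. Splitting $\hat\theta-\theta^*$ at $\mathbb E_{\hat q}\bar Y$ gives
$$\|\hat\theta-\theta^*\|_{L^2}\le2\omega_n+\sqrt{k+1}\,\max_je_j,$$
which proves Theorem 5.2(2).

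If $n\ge e^{C\Gamma}$ with $C$ large enough, the left side of (C.3) is at most $\varepsilon/20$. The variance requirement in Definition 3.4 then holds, because $\arcsin\hat q_t$ is 1-Lipschitz in $\hat z_{j(t)}$. By (B.9) and (C.1),
$$\mathbb E\operatorname{Reg}(\hat q)\le0.85R+3T\varepsilon/20=R.$$
This completes the proof of Theorem 5.3. ∎

### C.5 Frequent Updating (Proposition 6.1)

The regret bound is (C.1), and the algorithm is regular by the argument in C.3. At $\mu=0$, symmetry and induction give $g_t=q_t^*=0$ for all $t$.

Let primes denote derivatives in $\mu$ at zero, and put $X_t=\sum_{s\le t}g_s'$. Then $(q_s^*)'=(1-\gamma)\eta X_{s-1}$, with $(1-\gamma)\eta\ge1/R$.

Suppose the sine in (6.1) involves $d\le m$ actions. At $q=0$, the derivative of its mean in any one of the corresponding $q_s$ is
$$\sin(m^{-1/2})\cos^{d-1}(m^{-1/2})\ge0.4/\sqrt m.$$
By induction, $X_t$ is nonnegative and increasing, and
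$$X_t-X_{t-1}\ge\frac14+\frac1{10R\sqrt m}\sum_{s=\max(1,t-m)}^{t-1}X_{s-1}.$$
This gives $X_{\lceil T/2\rceil}\ge T/8$. Summing the increments at times $t+m+1,\dots,t+2m$ gives
$$X_{t+2m}\ge\Big(1+\frac{m^{3/2}}{10R}\Big)X_t\ge2X_t.$$
Hence $X_T\ge2^{\lfloor T/(4m)\rfloor}\,T/8$.

The mean reward at time $t$ is $(1+q_t^*)g_t$, so $(\theta^*)'=X_T/T$. Lemma B.1 now gives $V\ge4^{\lfloor T/(4m)\rfloor-3}$. ∎
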